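\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\vs}{\operatorname{vs}}

\begin{document}
\title[The Hodge value and random orders]{The Hodge value and random
  orders under precedence constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We ask whether the value given by the unweighted Hodge decomposition
  of a cooperative game is still an average over feasible permutations
  when cooperation is restricted. Under precedence constraints, we
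  show that it is. It agrees for all games with the uniform average of
  Faigle and Kern exactly when the precedence relation is a weak
  order. Unlike the uniform average, it is NP-hard to approximate
  within any fixed additive error below $\frac12$, even for the
  unanimity game of two players and for orders with no chain of four
  players. Finally, we show that the answer is negative for
  antimatroids: in the same game, whose total value is $1$, one of $n$
  players can receive $-2^{\Omega(\sqrt n)}$.
\end{abstract}

\maketitle

\section{Introduction}

The Shapley value \cite{Shapley} pays each player her expected marginal
contribution when the players arrive in a uniformly random order. If
some players must arrive before others, one can average over the
feasible orders only, as Faigle and Kern \cite{FK} did. Stern and
Tettenhorst \cite{ST} proposed a different extension, which makes no
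reference to orders. They split a game into component games by applying
the combinatorial Hodge decomposition to the graph of feasible
coalitions, and they pay each player the worth of the grand coalition
in her component. We call this payoff the \emph{Hodge value}. It is the
Shapley value when there are no restrictions, but an example in
\cite{ST} shows that it can differ from the uniform average otherwise.
Is it nevertheless \emph{some} average over feasible orders? If so,
which orders does it favor, and can it be estimated by sampling them?

In this paper, we answer these questions for precedence constraints and
unit edge weights. The Hodge value is always such an average
(Corollary~\ref{cor:random}). It equals the Faigle--Kern value for all
games if and only if the players form layers, each of which precedes
the next (Theorem~\ref{thm:FK}). For a class of three-tier orders, we
show that the average favors the routes to the grand coalition whose
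narrowest passage is widest (Theorem~\ref{thm:bottleneck}). These
routes are hard to find, and this leads to our main result,
Theorem~\ref{thm:hard}: when two players must split one unit, it is
NP-hard to tell which of them receives almost all of it. The
Faigle--Kern value of the same game can be estimated in polynomial time
by sampling.

We then turn to antimatroids, a standard generalization of precedence
constraints in which a player may have several alternative sets of
prerequisites \cite{ABBJ}. Here the Hodge value need not be an average
over orders, or even close to one. A player whose marginal contributions
are all $0$ or $1$ can be charged $2^{\Omega(\sqrt n)}$ times the worth
of the grand coalition (Theorem~\ref{thm:negative}).

The closest earlier work besides \cite{ST} is that of Lange and Grabisch
\cite{LG}, who defined a value on regular set systems by means of the
electrical current in the Hasse diagram. Proposition~\ref{prop:current}
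identifies their value with the Hodge value, so our results apply to
it as well. To our knowledge, they were the first to note that such a
value can fail to be monotone on general set systems. Lim \cite{Lim}
represented the Hodge value on any connected graph as an expected
contribution along a random walk. Players in that walk repeatedly join
and leave, so it does not give an average over orders.

Several of our tools come from elsewhere. The proof of positivity uses
the standard monotone coupling on order ideals (see \cite{PW}), and the
comparison with Faigle and Kern uses a correlation inequality of
Fishburn \cite{Fishburn}. The link between energy barriers and graph
layout problems is known from spin systems: Middleton \cite{Middleton}
proved that barrier heights can be NP-hard to compute, and Montanari and
Saberi \cite{MS} related hitting times to a form of cutwidth. Simulating
weights by large blocks of elements is a familiar device in approximate
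counting. Our problem has the added difficulty that the effective
resistance between the empty and grand coalitions lies between $1/n$
and $n$, however narrow the barrier. We therefore have to locate the
current itself, rather than estimate its energy.

\section{Preliminaries}

\subsection{Games with restricted cooperation}

Let $N$ be a set of $n\geq1$ players. We abbreviate $S\cup\{i\}$ and
$S\setminus\{i\}$ to $S+i$ and $S-i$, and the symbol $\subset$ allows
equality. Fix a family $V\subset 2^N$ of \emph{feasible} coalitions
containing $\emptyset$ and $N$. Let $G=(V,E)$ be the graph with an
oriented edge $(S,S+i)$, called an \emph{$i$-edge}, whenever $i\notin S$
and both coalitions are feasible. We assume that $G$ is connected. A
\emph{game} is a function $v\colon V\to\mathbb R$ with $v(\emptyset)=0$.
A permutation of $N$ is \emph{feasible} if all its initial segments
are.

We say that $V$ is given by \emph{precedence constraints} if there is a
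partial order $\prec$ on $N$ such that $V$ consists of its order
ideals. That is, $S$ is feasible when $j\in S$ and $i\prec j$ imply
$i\in S$. More generally, $V$ is an \emph{antimatroid} if it is closed
under unions and every nonempty $S\in V$ has a member $i$ with
$S-i\in V$.

One game will appear repeatedly. For distinct players $a,b$, the
\emph{unanimity game} $v^{ab}$ takes the value $1$ on coalitions
containing both $a$ and $b$, and $0$ on all others.

\subsection{The Hodge value and the unit current}

Give $\ell^2(V)$ and $\ell^2(E)$ their standard inner products, and let
$\dd u(S,S+i)=u(S+i)-u(S)$. The adjoint $\dd^*f$ records the net inflow
of $f\in\ell^2(E)$ at each vertex. Let $\dd_iu$ equal $\dd u$ on
$i$-edges and $0$ elsewhere, and let $P$ be the orthogonal projection
onto the range $\mathcal R(\dd)$. Following \cite{ST}, the component
game $v_i$ is defined by $\dd v_i=P\dd_iv$ and $v_i(\emptyset)=0$. The
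\emph{Hodge value} is
\[
  \psi_i(v)\coloneqq v_i(N).
\]

Write $\delta_S$ for the indicator of the vertex $S$. A \emph{unit flow}
is an $f\in\ell^2(E)$, of any sign, with
$\dd^*f=\delta_N-\delta_\emptyset$. Unit flows differ by elements of
$\ker\dd^*=\mathcal R(\dd)^\perp$, so they all have the same projection
$\iota=Pf$. This is the unique unit flow in $\mathcal R(\dd)$, called the
\emph{unit current} \cite{DS}. Its \emph{potential} is the function $h$
with $\dd h=\iota$ and $h(\emptyset)=0$. The next statement is a form of
the classical reciprocity principle.

\begin{proposition}\label{prop:current}
  For each game $v$ and player $i$, we have
  $\psi_i(v)=\langle\iota,\dd_iv\rangle$. Moreover, the sum of $\iota$
  over all $i$-edges is $1$.
\end{proposition}

\begin{proof}
  Since $P\iota=\iota$,
  \[
    v_i(N)=\langle\dd^*\iota,v_i\rangle=\langle\iota,P\dd_iv\rangle
    =\langle\iota,\dd_iv\rangle .
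  \]
  If $u(S)$ is $1$ for $i\in S$ and $0$ otherwise, then $\dd u$ is the
  indicator of the $i$-edges, and
  $\langle\iota,\dd u\rangle=u(N)-u(\emptyset)=1$.
\end{proof}

\section{Precedence constraints and random orders}

Throughout this section, $V$ is given by precedence constraints.

\subsection{Positivity of the current}

We first show that the current always runs toward the larger coalition.

\begin{theorem}\label{thm:positive}
  Under precedence constraints, $h(S)<h(T)$ for all feasible
  $S\subsetneq T$. In particular, $\iota>0$ on every edge.
\end{theorem}

\begin{proof}
  We have $h(N)=\langle\dd^*\iota,h\rangle=\lVert\iota\rVert^2>0$, and
  $h$ is harmonic away from $\emptyset$ and $N$. By the maximum
  principle, $0\le h\le h(N)$. If $h(S)=0$ for some $S\neq\emptyset,N$,
  then $h$ vanishes at all neighbors of $S$, and following an increasing
  path to $N$ gives $h(N)=0$, which is false. The same argument along a
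  decreasing path excludes $h(S)=h(N)$. Thus,
  \begin{equation}\label{eq:strict}
    0<h(S)<h(N)\qquad\text{for }S\neq\emptyset,N.
  \end{equation}

  For $i\in N$, let $\alpha_i(S)$ be $S+i$ if this is feasible and $S$
  otherwise. Likewise, let $\beta_i(S)$ be $S-i$ if this is feasible and
  $S$ otherwise. These $2n$ maps preserve inclusion. Indeed, let
  $S\subset T$. If $\alpha_i$ changes $S$, then every predecessor of $i$
  lies in $T$, so $i\in\alpha_i(T)$. If $\beta_i$ changes $T$, then no
  successor of $i$ lies in $S$, so $i\notin\beta_i(S)$. The other cases
  are immediate. Each neighbor of $S$ is its image under exactly one of
  the maps, and the remaining maps fix $S$. Hence,
  \begin{equation}\label{eq:mean}
    h(S)=\frac1{2n}\sum_{i\in N}
    \Bigl(h\bigl(\alpha_i(S)\bigr)+h\bigl(\beta_i(S)\bigr)\Bigr)
    \qquad\text{for }S\neq\emptyset,N.
  \end{equation}

  Let $\mu\le0$ be the minimum of $h(T)-h(S)$ over feasible
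  $S\subset T$. If the theorem fails, then $\mu$ is attained by a pair
  $S\subsetneq T$, which we choose with $\lvert S\rvert$ as small as
  possible. By \eqref{eq:strict}, $S\neq\emptyset$ and $T\neq N$.
  Subtracting the two instances of \eqref{eq:mean} shows that the image
  of $(S,T)$ under each of the $2n$ maps also attains $\mu$. But if $i$
  is maximal in $S$, then
  $\beta_i(S)=S-i\subsetneq T-i\subset\beta_i(T)$, contrary to the choice
  of $S$.
\end{proof}

We can now use the current to generate a permutation. Start at
$\emptyset$, and from each $S\neq N$, move to a feasible $S+i$ with
probability proportional to $\iota(S,S+i)$. We call the resulting
feasible permutation the \emph{Hodge order}. Every feasible permutation
occurs with positive probability. Let $S_i$ be the random set of players
who arrive before $i$.

\begin{corollary}\label{cor:random}
  The Hodge order traverses each edge $(S,S+i)$ with probability
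  $\iota(S,S+i)$. Consequently,
  \[
    \psi_i(v)=\mathbb E\bigl[v(S_i+i)-v(S_i)\bigr],
  \]
  and the following hold.
  \begin{enumerate}[label=(\alph*)]
  \item If $\dd_iv\ge0$, then $\psi_i(v)\ge0$, with equality only if
    $\dd_iv=0$.
  \item If $v$ is convex, meaning that
    $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ on $V$, then $\psi(v)$ is in the
    core: $\sum_{i\in S}\psi_i(v)\ge v(S)$ for all $S\in V$, with
    equality for $S=N$.
  \item $\psi_b(v^{ab})$ is the probability that $a$ arrives before $b$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  We induct on $\lvert S\rvert$. The probability of visiting $S\neq N$
  equals the current leaving $S$: for $S=\emptyset$ both are $1$, and
  otherwise both equal the current entering $S$. The transition rule then
  gives the probability of each edge leaving $S$. The formula for
  $\psi_i$ follows from Proposition~\ref{prop:current}, and it implies (a)
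  and (c). For (b), if $i\in S$, convexity gives
  \[
    v(S_i+i)-v(S_i)\ge v\bigl((S_i\cap S)+i\bigr)-v(S_i\cap S).
  \]
  The sum of the right-hand sides over $i\in S$ telescopes to $v(S)$.
\end{proof}

Thus $\psi$ is a random-order value in the sense of Weber \cite{Weber}.

\begin{example}\label{ex:glove}
  Consider the glove game on $N=\{1,2,3\}$, where a coalition is worth
  $1$ if it contains player $1$ and at least one other player, and $0$
  otherwise. Impose the single constraint $1\prec2$. The potential is
  shown in Table~\ref{tab:glove}. The permutations $(1,2,3)$, $(1,3,2)$,
  and $(3,1,2)$ have probabilities $\frac25$, $\frac15$, and $\frac25$,
  so $\psi(v)=(\frac25,\frac25,\frac15)$. The uniform average gives
  $(\frac13,\frac13,\frac13)$ instead.
  \begin{table}
    \centering
    \renewcommand\arraystretch{1.4}
    \begin{tabular}{c|cccccc}
      $S$ & $\emptyset$ & $\{1\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $N$\\
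      \hline
      $v$ & $0$ & $0$ & $0$ & $1$ & $1$ & $1$\\
      $h$ & $0$ & $\frac35$ & $\frac25$ & $1$ & $\frac45$ & $\frac75$
    \end{tabular}
    \bigskip
    \caption{The glove game and the potential of the unit current under
      the constraint $1\prec2$.\label{tab:glove}}
  \end{table}
\end{example}

\subsection{Comparison with the Faigle--Kern value}

For $S\subset N$, let $e(S)$ be the number of linear extensions of
$\prec$ on $S$, with $e(\emptyset)=1$, and let $e^*(S)=e(N\setminus S)$.
A uniformly random feasible permutation traverses the edge $(S,S+i)$
with probability
\[
  f(S,S+i)=\frac{e(S)\,e^*(S+i)}{e(N)} .
\]
This is a unit flow, and the Faigle--Kern value is
$\phi_i(v)=\langle f,\dd_iv\rangle$. We will need the following case of
Fishburn's inequality (\cite{Fishburn}; see also
\cite[Theorem~1.1]{CP}): if $y,z$ are distinct minimal elements of a
finite poset $\Pi$, then
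\begin{equation}\label{eq:fishburn}
  e(\Pi)\,e(\Pi-y-z)\ge e(\Pi-y)\,e(\Pi-z).
\end{equation}

Recall that $\prec$ is a \emph{weak order} if $N$ can be partitioned into
layers $A_1,A_2,\dots$ so that $i\prec j$ exactly when $i$ lies in an
earlier layer than $j$.

\begin{theorem}\label{thm:FK}
  We have $\psi(v)=\phi(v)$ for every game $v$ if and only if $\prec$ is
  a weak order.
\end{theorem}

\begin{proof}
  For the game $v=\delta_{S+i}$, the function $\dd_iv$ is the indicator of
  the edge $(S,S+i)$. Hence $\psi=\phi$ if and only if $\iota=f$, that is,
  if and only if $f\in\mathcal R(\dd)$.

  For a weak order, permutations within layers act transitively on the
  edges leaving coalitions of a given size. Thus $f(S,S+i)$ depends only
  on $\lvert S\rvert$, and $f$ is the gradient of a function of
  $\lvert S\rvert$.

  Conversely, suppose $f\in\mathcal R(\dd)$, and use induction on $n$. Let
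  $A$ be the set of minimal players and $r=\lvert A\rvert$. We may assume
  $A\neq N$. If every player in $A$ precedes every player outside $A$,
  then the restriction of $f$ to coalitions containing $A$ is the
  corresponding flow for the poset $N\setminus A$. It is still a
  gradient, so the induction hypothesis finishes the proof.

  Otherwise, choose a minimal element $x$ of $N\setminus A$ with as few
  predecessors as possible. Its predecessors form a set $D\subset A$ of
  size $k$, where $1\le k<r$. Every feasible coalition of size at most $k$
  is contained in $A$. We will derive a contradiction.

  Whenever $(S,S+i)$ and $(S,S+j)$ are distinct edges, the two paths from
  $S$ to $S+i+j$ give the same sum of $f$. This says that
  \begin{equation}\label{eq:square}
    e(S)\bigl(e^*(S+i)-e^*(S+j)\bigr)
    =e^*(S+i+j)\bigl(e(S+j)-e(S+i)\bigr).
  \end{equation}
  If $S+i+j\subset A$, then the right-hand side vanishes. Any two subsets
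  of $A$ of equal size are joined by a sequence of exchanges, so $e^*(T)$
  has a common value $c_t$ for all $T\subset A$ of size $t$.

  Next, apply \eqref{eq:square} with $S=D$, $i=x$, and $j\in A\setminus D$.
  Since $e(D+j)=(k+1)!$ exceeds $e(D+x)=k!$, we get $e^*(D+x)>c_{k+1}$.
  Counting the continuations of a coalition by the next player to arrive
  now gives
  \begin{align*}
    c_{k-1}&=(r-k+1)\,c_k,\\
    c_k=e^*(D)&\ge(r-k)\,c_{k+1}+e^*(D+x)>(r-k+1)\,c_{k+1}.
  \end{align*}
  Therefore $c_k^2>c_{k-1}c_{k+1}$. On the other hand, take $T\subset A$
  of size $k-1$ and distinct $y,z\in A\setminus T$. Applying
  \eqref{eq:fishburn} to $\Pi=N\setminus T$ gives
  $c_{k-1}c_{k+1}\ge c_k^2$, a contradiction.
\end{proof}

\section{Bottlenecks and hardness of approximation}

\subsection{Three-tier systems}

We now introduce a class of restrictions for which the current can be
located. The middle tier contains the players of interest, and the other
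two tiers control the number of edges along which they can join.

\begin{definition}
  A \emph{three-tier system} consists of a partition
  $N=X\sqcup M\sqcup Y$ with $m=\lvert M\rvert\ge1$, subsets
  $X_j\subset X$ for $j\in M$, and an inclusion-preserving map
  $F\mapsto Y(F)$ from subsets of $M$ to subsets of $Y$, with $Y(M)=Y$.
  Put $X(F)=\bigcup_{j\in F}X_j$. A coalition $S$, with $F=S\cap M$, is
  feasible if
  \[
    X(F)\subset S\qquad\text{and}\qquad S\cap Y\subset Y(F).
  \]
\end{definition}

Every three-tier system is an antimatroid. Closure under unions follows
from the definition, and we can always remove a player from the last of
the tiers $X,M,Y$ that $S$ meets. If there are sets $M_y\subset M$ such
that $Y(F)=\{y\in Y:M_y\subset F\}$, we say that the system is of
\emph{precedence type}. It is then given by the order generated by
$x\prec j$ for $x\in X_j$ and $j\prec y$ for $j\in M_y$. This order has no
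chain of four players.

A \emph{cube} is an interval $[S,T]=\{R:S\subset R\subset T\}$ of feasible
coalitions. Its dimension is $\lvert T\setminus S\rvert$. We write $\mu_Q$
for the uniform probability distribution on a cube $Q$. The feasible
coalitions with $S\cap M=F$ form the cube
\[
  Q(F)=\bigl[F\cup X(F),\ F\cup X\cup Y(F)\bigr].
\]
For $j\in M\setminus F$, the edges from $Q(F)$ to $Q(F+j)$ form the
\emph{bundle} $(F,j)$. Their lower endpoints form the face
\[
  Q^-(F,j)=\bigl[F\cup X(F+j),\ F\cup X\cup Y(F)\bigr]
\]
of $Q(F)$, and adding $j$ to each gives a face $Q^+(F,j)$ of $Q(F+j)$. The
bundle therefore has $2^{\kappa(F,j)}$ edges, where
\begin{equation}\label{eq:kappa}
  \kappa(F,j)=\lvert X\setminus X(F+j)\rvert+\lvert Y(F)\rvert .
\end{equation}
Let $p(F,j)$ be the sum of $\iota$ over the bundle. Summing $\dd^*\iota$
over each $Q(F)$ shows that $p$ is a unit flow from $\emptyset$ to $M$ on
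the hypercube $2^M$.

\begin{lemma}\label{lem:transport}
  For each bundle $(F,j)$, with $\kappa=\kappa(F,j)$, there is a
  $\theta_{F,j}\in\ell^2(E)$ such that
  \[
    \dd^*\theta_{F,j}=\mu_{Q(F+j)}-\mu_{Q(F)},\qquad
    \lVert\theta_{F,j}\rVert\le5\cdot2^{-\kappa/2}.
  \]
  In a system of precedence type, it also satisfies
  $\langle\iota,\theta_{F,j}\rangle\le3\cdot2^{-\kappa}$.
\end{lemma}

\begin{proof}
  Let $Q$ be a cube of dimension $q$, with lower and upper facets $Q'$ and
  $Q''$ in some direction $i$. Let $\tau$ equal $2^{-q}$ on the $2^{q-1}$
  edges from $Q'$ to $Q''$, and $0$ elsewhere. Then
  \[
    \dd^*\tau=\mu_{Q''}-\mu_Q=\mu_Q-\mu_{Q'},\qquad
    \lVert\tau\rVert=2^{-(q+1)/2}.
  \]
  In a system of precedence type, $\iota$ is positive and has sum $1$ on
  the $i$-edges, so also $\langle\iota,\tau\rangle\le2^{-q}$.

  Pass from $Q(F)$ to $Q^-(F,j)$ through successive upper facets, and add
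  up the corresponding functions $\tau$. Next, add the function equal to
  $2^{-\kappa}$ on the bundle. Finally, add the functions $\tau$ for a
  sequence of cubes from $Q^+(F,j)$ to $Q(F+j)$, each a lower facet of the
  next. The sum $\theta_{F,j}$ has the required divergence. The bundle term
  has norm $2^{-\kappa/2}$, and for precedence type its inner product with
  $\iota$ is at most $2^{-\kappa}$. Each dimension $q>\kappa$ occurs at
  most twice among the other terms. The bounds follow from
  $\sum_{q>\kappa}2^{-(q+1)/2}<2\cdot2^{-\kappa/2}$ and
  $\sum_{q>\kappa}2^{-q}=2^{-\kappa}$.
\end{proof}

\subsection{The Hodge order avoids bottlenecks}

Given an ordering $(j_1,\dots,j_m)$ of $M$, let $F_t=\{j_1,\dots,j_t\}$,
and define the \emph{width} of the ordering to be
$\min_t\kappa(F_{t-1},j_t)$. Let $W$ be the largest width of any ordering
of $M$.

\begin{theorem}\label{thm:bottleneck}
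  In a three-tier system of precedence type,
  \[
    p(F,j)\le3m\,2^{\kappa(F,j)-W}
  \]
  for every bundle. Consequently, for every $K>0$, the Hodge order induces
  an ordering of $M$ of width at most $W-K$ with probability at most
  $3m^2\,2^{m-1-K}$.
\end{theorem}

\begin{proof}
  Write $h(Q)=\langle h,\mu_Q\rangle$ for the mean of the potential on a
  cube. Applying Lemma~\ref{lem:transport} along an ordering of width $W$
  gives
  \[
    h\bigl(Q(M)\bigr)-h\bigl(Q(\emptyset)\bigr)
    =\sum_{t=1}^m\langle\iota,\theta_{F_{t-1},j_t}\rangle\le3m\,2^{-W}.
  \]
  Next, if $[S,T]$ and $[S',T']$ are cubes with $S\subset S'$ and
  $T\subset T'$, then $h([S,T])\le h([S',T'])$. To see this, let $R$ be a
  uniformly random subset of $N$. The sets $S\cup(R\cap T)$ and
  $S'\cup(R\cap T')$ are uniform on the two cubes, and the first is
  contained in the second, so Theorem~\ref{thm:positive} applies. In
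  particular,
  \[
    h\bigl(Q(\emptyset)\bigr)\le h\bigl(Q^-(F,j)\bigr),\qquad
    h\bigl(Q^+(F,j)\bigr)\le h\bigl(Q(M)\bigr).
  \]
  Since $\iota=\dd h$, it follows that
  \[
    p(F,j)=2^{\kappa(F,j)}
    \Bigl(h\bigl(Q^+(F,j)\bigr)-h\bigl(Q^-(F,j)\bigr)\Bigr)
    \le3m\,2^{\kappa(F,j)-W}.
  \]
  By Corollary~\ref{cor:random}, $p(F,j)$ is the probability that the
  Hodge order uses the bundle. The last assertion is a union bound over
  the $m2^{m-1}$ bundles.
\end{proof}

\begin{example}\label{ex:opposite}
  Let $M=\{a,b\}$. Give $a$ exactly $K$ predecessors and $3K$ successors,
  and give $b$ exactly $2K$ predecessors and $10K$ successors, with these
  four sets disjoint and no other players. The ordering $(a,b)$ has width
  $2K$, and $(b,a)$ has width $K$. Hence,
  \[
    \psi_b(v^{ab})\ge1-24\cdot2^{-K}.
  \]
  A uniform feasible permutation can be generated by assigning independent
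  uniform arrival times in $[0,1]$ and conditioning on the constraints. The
  time of $a$ is then the $(K+1)$st smallest of $4K+1$ uniform variables,
  and the time of $b$ is the $(2K+1)$st smallest of $12K+1$. These
  converge in probability to $\frac14$ and $\frac16$, so
  $\phi_b(v^{ab})\to0$ as $K\to\infty$. In the limit, the two values award
  the whole unit to different players.
\end{example}

\subsection{Hardness of approximation}

Let $H$ be a graph on a set $U$ of $s$ vertices. For $F\subset U$, let
$\partial F$ consist of the vertices in $F$ with a neighbor outside $F$.
The \emph{vertex separation number} is
\[
  \vs(H)=\min\ \max_{0\le t<s}\lvert\partial F_t\rvert,
\]
where the minimum is over orderings of $U$, with initial segments $F_t$.
Deciding whether $\vs(H)\le k$, given $H$ and $k$, is NP-complete
\cite{Lengauer}. (This parameter equals the pathwidth \cite{Kinnersley}.)

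\begin{theorem}\label{thm:hard}
  Fix $0<\varepsilon<1$. Given a partial order on $n$ players with no chain
  of four players, and given two players $a,b$, it is NP-hard to
  distinguish between the cases
  \[
    \psi_b(v^{ab})\ge1-2^{-n^{1-\varepsilon}}
    \qquad\text{and}\qquad
    \psi_b(v^{ab})\le2^{-n^{1-\varepsilon}} .
  \]
  In particular, approximating $\psi_b(v^{ab})$ within any fixed additive
  error less than $\frac12$ is NP-hard.
\end{theorem}

\begin{proof}
  Given $H$ and $0\le k<s$, let $M=U\sqcup\{a,b\}$, so that $m=s+2$, and put
  \[
    K=(28m)^{\lceil1/\varepsilon\rceil},\qquad c=(2k+3)K,\qquad r=2Ks+c .
  \]
  The tier $X$ consists of disjoint blocks $B_u$ of size $2K$, one for each
  $u\in U$, and a block $C$ of size $c$. We take
  \[
    X_u=B_u,\qquad X_a=\bigcup_{u\in U}B_u,\qquad X_b=C.
  \]
  The tier $Y$ consists of disjoint blocks $A_u$ of size $2K$, one for each
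  $u\in U$, and blocks $R_a,R_b$ of size $r$. For $y\in A_u$, the set $M_y$
  consists of $u$ and its neighbors in $H$. For $y\in R_a$ it is $\{a\}$,
  and for $y\in R_b$ it is $\{b\}$. This system is of precedence type and
  can be constructed in polynomial time.

  If $F\subset U$, then $Y(F)$ is the union of the blocks $A_u$ with
  $u\in F\setminus\partial F$. Thus, for $F\subset U$ and
  $u\in U\setminus F$, formula \eqref{eq:kappa} gives
  \begin{align*}
    \kappa(F,u)&=c+2K\bigl(s-1-\lvert\partial F\rvert\bigr),\\
    \kappa(F,a)&=c+2K\lvert F\setminus\partial F\rvert,\\
    \kappa(F,b)&=2K\bigl(s-\lvert\partial F\rvert\bigr).
  \end{align*}
  If $F$ contains $a$ or $b$, then $\kappa(F,j)\ge r$ for every
  $j\in M\setminus F$.

  First, the largest width of an ordering with $b$ before $a$ is $2Ks$.
  The step adding $b$ gives this upper bound, and any ordering that starts
  with $b$ attains it.

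  Next, we claim that the largest width of an ordering with $a$ before $b$
  is
  \[
    W_a\coloneqq c+2K\bigl(s-1-\vs(H)\bigr)
    =2Ks+K\bigl(2k+1-2\vs(H)\bigr).
  \]
  This is attained by an optimal ordering of $U$ followed by $a$ and $b$,
  since the last two steps have $\kappa\ge r\ge W_a$. For the upper bound,
  take any ordering with $a$ before $b$, and let $F\subset U$ be the set of
  players before $a$. The induced ordering of $U$ has an initial segment
  $F_t$, with $t<s$, such that $\lvert\partial F_t\rvert\ge\vs(H)$. If
  $t<\lvert F\rvert$, then the step from $F_t$ to $F_{t+1}$ occurs in the
  ordering of $M$ and has $\kappa\le W_a$. If $t\ge\lvert F\rvert$, then
  $F\subset F_t$, so
  \[
    \lvert F\setminus\partial F\rvert\le\lvert F_t\setminus\partial F_t\rvert
    \le s-1-\vs(H),
  \]
  and $\kappa(F,a)\le W_a$. This proves the claim.

  If $\vs(H)\le k$, then $W_a\ge2Ks+K$, so every ordering with $b$ before
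  $a$ has width at most $W-K$. If $\vs(H)>k$, then $W_a\le2Ks-K$, so every
  ordering with $a$ before $b$ has width at most $W-K$. By
  Theorem~\ref{thm:bottleneck} and Corollary~\ref{cor:random}(c),
  $\psi_b(v^{ab})$ is within $3m^2\,2^{m-1-K}\le2^{-K/2}$ of $1$ in the
  first case and of $0$ in the second. Finally,
  \[
    n=m+K(8s+6k+9)\le14mK,
  \]
  and $K^\varepsilon\ge28m$, so
  $n^{1-\varepsilon}\le14mK^{1-\varepsilon}\le K/2$.
\end{proof}

\begin{remark}
  It is observed in \cite{ST} that solving a linear system on $V$ takes
  exponential time, whereas listing the feasible permutations can take
  factorial time. For approximation, the comparison is reversed. Nearly
  uniform linear extensions can be sampled in polynomial time
  \cite{KK,BD}. Hence, for a game with values in $[0,1]$ given by an
  oracle, the Faigle--Kern value can be estimated within $\eta$, with high
  probability, in time polynomial in $n$ and $1/\eta$. By
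  Theorem~\ref{thm:hard}, the Hodge value has no such algorithm, and the
  Hodge order has no polynomial-time approximate sampler, unless
  $\mathrm{NP}\subset\mathrm{BPP}$.
\end{remark}

\section{Negative payoffs on antimatroids}

Any average over feasible permutations gives both players in $v^{ab}$ a
payoff in $[0,1]$. We now show how far the Hodge value can be from this
interval on an antimatroid. The idea is to steer the current along a path
on which $b$ repeatedly joins before $a$ and then leaves while $a$ is
still present.

Since Theorem~\ref{thm:positive} is no longer available, we need another
way to bound the current in a small bundle. The next lemma does this when
$\emptyset$ and $N$ are far from all bundles.

\begin{lemma}\label{lem:energy}
  In a three-tier system, suppose that $Z\subset X$ and $Z'\subset Y$ have
  size $\lambda$, that $Z\subset X_j$ for all $j\in M$, and that
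  $Z'\cap Y(F)=\emptyset$ for all $F\neq M$. Let $E'$ be the union of all
  bundles. If $\dd^*\theta=\mu_{Q(M)}-\mu_{Q(\emptyset)}$, then
  \[
    \bigl\lVert\iota|_{E'}\bigr\rVert
    \le\lVert\theta\rVert+n\,2^{-\lambda}\lvert E'\rvert^{1/2}.
  \]
\end{lemma}

\begin{proof}
  Write $Q(\emptyset)=[\emptyset,T_*]$ and $q=\lvert T_*\rvert$. For
  $T\subset T_*$, the function $\chi_T(S)=(-1)^{\lvert S\cap T\rvert}$ is an
  eigenfunction of the Laplacian of this cube, with eigenvalue
  $2\lvert T\rvert$. Also,
  $\delta_\emptyset-\mu_{Q(\emptyset)}=2^{-q}\sum_{T\neq\emptyset}\chi_T$.
  This is therefore the Laplacian, within the cube, of
  \[
    g_0(S)=2^{-q}\sum_{T\neq\emptyset}\frac{\chi_T(S)}{2\lvert T\rvert}
    =2^{-q-1}\int_0^1
    \frac{(1-x)^{\lvert S\rvert}(1+x)^{q-\lvert S\rvert}-1}{x}\,dx .
  \]
  The numerator vanishes at $0$, and its derivative on $[0,1]$ has
  absolute value at most $q\,2^{q-\lvert S\rvert}$. Hence
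  $\lvert g_0(S)\rvert\le n\,2^{-\lvert S\rvert-1}$. In the same way, there
  is a function $g_1$ on $Q(M)$ whose Laplacian within that cube is
  $\delta_N-\mu_{Q(M)}$, with
  $\lvert g_1(S)\rvert\le n\,2^{-\lvert N\setminus S\rvert-1}$.

  Extend both functions by zero, and write $\dd(g_1-g_0)=\alpha+\beta$, where
  $\alpha$ vanishes on $E'$ and $\beta$ vanishes off $E'$. An endpoint of a
  bundle edge contains $Z$ if it lies in $Q(\emptyset)$, and is disjoint
  from $Z'$ if it lies in $Q(M)$. Thus $\lvert\beta\rvert\le n\,2^{-\lambda}$
  on every edge. Moreover,
  \[
    \dd^*\alpha=\delta_N-\mu_{Q(M)}-\delta_\emptyset+\mu_{Q(\emptyset)},
  \]
  so $\alpha+\theta$ is a unit flow. Since $P(\alpha+\beta)=\alpha+\beta$, we
  obtain
  \[
    \iota=P(\alpha+\theta)=\alpha+(\beta-P\beta)+P\theta .
  \]
  The first term vanishes on $E'$, and the other two have norms at most
  $\lVert\beta\rVert$ and $\lVert\theta\rVert$.
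\end{proof}

The route for the current comes from a long induced path in a hypercube,
usually called a snake. Only the elementary doubling construction is
needed.

\begin{lemma}\label{lem:snake}
  Let $k\ge2$ and $m=4k+4$. There exist a set $M$ of size $m$, elements
  $a,b\in M$, and a family $\mathcal H\subset2^M\setminus\{M\}$ with the
  following properties. Call an edge $(F,F+j)$ of $2^M$ \emph{wide} if
  $F\in\mathcal H$.
  \begin{enumerate}[label=(\alph*)]
  \item The wide edges form a tree containing $\emptyset$ and $M$.
  \item The line integral of $\dd_bv^{ab}$ along the path $\Gamma$ from
    $\emptyset$ to $M$ in this tree is at most $1-2^{k-2}$.
  \end{enumerate}
  Here an edge traversed against its orientation is counted with a minus
  sign.
\end{lemma}

\begin{proof}
  The cube $\{0,1\}^{2k}$ has an induced path $x_0,\dots,x_\ell$ with
  $\ell=2^k$. Indeed, a square has an induced path of length $2$, and an
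  induced path of length $\ell$ yields one of length $2\ell+2$ in two more
  dimensions, namely
  \[
    (x_0,00),\dots,(x_\ell,00),(x_\ell,10),(x_\ell,11),\dots,(x_0,11).
  \]
  Let $y_0,y_1,\dots$ repeat the cycle $00,01,11,10$. Then
  \begin{equation}\label{eq:helix}
    (y_0,x_0),(y_1,x_0),(y_1,x_1),(y_2,x_1),\dots,(y_\ell,x_\ell)
  \end{equation}
  is an induced path in $\{0,1\}^s$, where $s=2k+2$. This is because
  $x_t$ is adjacent to no $x_{t'}$ other than $x_{t\pm1}$, and $y_{t+1}$ is
  the only prefix paired with both $x_t$ and $x_{t+1}$.

  Let $M=\{1,\dots,s\}\times\{0,1\}$, with $a=(1,1)$ and $b=(2,1)$. Encode
  $z\in\{0,1\}^s$ as the set $\{(i,z_i):1\le i\le s\}$. The path
  \eqref{eq:helix} becomes a sequence of distinct sets $T_0,\dots,T_r$ of
  size $s$, with
  \begin{equation}\label{eq:adjacent}
    \lvert T_t\cup T_{t'}\rvert=s+1\iff\lvert t-t'\rvert=1 .
  \end{equation}
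  Choose $j\in T_0\cap T_1$ and $j'\notin T_{r-1}\cup T_r$. By
  \eqref{eq:adjacent}, $T_0$ is the only $T_t$ containing $T_0-j$, and $T_r$
  is the only $T_t$ contained in $T_r+j'$. Likewise, $T_t\cup T_{t+1}$
  contains no member of the sequence except $T_t$ and $T_{t+1}$.

  Fix increasing paths from $\emptyset$ to $T_0-j$ and from $T_r+j'$ to $M$.
  Let $\mathcal H$ consist of their vertices other than $M$, together with
  $T_0,\dots,T_r$. Let $\Gamma$ follow the first path, then
  \[
    T_0,\ T_0\cup T_1,\ T_1,\ T_1\cup T_2,\ \dots,\ T_r,
  \]
  and then the second path. Every edge of $\Gamma$ is wide. The family
  $\mathcal H$ has just one member of each size less than $m$ other than
  $s$. Together with the preceding paragraph, this shows that every wide
  edge joining two vertices of $\Gamma$ belongs to $\Gamma$. A vertex off
  $\Gamma$ is not in $\mathcal H$, so no wide edge leaves it upward. If two
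  wide edges entered it, then by \eqref{eq:adjacent} it would be some
  $T_t\cup T_{t+1}$, which lies on $\Gamma$. Thus the remaining wide edges
  attach leaves to $\Gamma$, proving (a).

  The set $T_0$ contains neither $a$ nor $b$, so the part of $\Gamma$ before
  it contributes $0$ to the line integral. From $T_0$ to $T_r$, the following
  happens $\ell/4=2^{k-2}$ times: $b$ joins, $a$ joins, $b$ leaves, and $a$
  leaves. Each repetition contributes $-1$. The final increasing part
  contributes at most $1$, proving (b).
\end{proof}

\begin{theorem}\label{thm:negative}
  For every integer $k\ge2$, there is an antimatroid on at most
  $784(k+1)^2$ players, with two players $a,b$, such that
  \[
    \psi_b(v^{ab})\le2-2^{k-2}.
  \]
\end{theorem}

\begin{proof}
  Take $M$ and $\mathcal H$ from Lemma~\ref{lem:snake}, and let $\eta$ be the
  indicator of $\mathcal H$. Put $K=8m$ and $\lambda=2Km$. Let $X$ consist of
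  a block $Z$ of size $\lambda$ and blocks $B_j$ of size $K$ for $j\in M$,
  and set $X_j=Z\cup B_j$. Let $Y$ consist of a block $Z'$ of size $\lambda$
  and blocks $A_1,\dots,A_m$ of size $K$. All these blocks are disjoint. Set
  $Y(M)=Y$ and
  \[
    Y(F)=A_1\cup\dots\cup A_{\lvert F\rvert+\eta(F)}\qquad\text{for }F\neq M.
  \]
  Adding an element to $F$ cannot decrease $\lvert F\rvert+\eta(F)$, so this
  is a three-tier system, and hence an antimatroid. It has
  $n=m+6Km\le49m^2=784(k+1)^2$ players. By \eqref{eq:kappa},
  \[
    \kappa(F,j)=K\bigl(m-\lvert F\rvert-1\bigr)+K\bigl(\lvert F\rvert+\eta(F)\bigr)
    =K\bigl(m-1+\eta(F)\bigr).
  \]
  Thus a wide edge of $2^M$ has a bundle of size $2^{Km}$, and any other
  edge has a bundle of size $2^{K(m-1)}$.

  Let $\theta$ be the sum of the functions $\theta_{F,j}$ of
  Lemma~\ref{lem:transport} along $\Gamma$, with a minus sign for each edge
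  traversed downward. Then $\dd^*\theta=\mu_{Q(M)}-\mu_{Q(\emptyset)}$. Since
  $\Gamma$ has fewer than $2^m$ edges, all wide, we have
  $\lVert\theta\rVert\le5\cdot2^{m-Km/2}$. Also,
  $\lvert E'\rvert\le m\,2^{m+Km}$ and $n\sqrt m\le2^{Km}$, so
  \[
    n\,2^{-\lambda}\lvert E'\rvert^{1/2}\le2^{m-Km/2}.
  \]
  Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality now give, for
  every edge $(F,F+j)$ that is not wide,
  \begin{equation}\label{eq:narrow}
    \lvert p(F,j)\rvert\le2^{K(m-1)/2}\cdot6\cdot2^{m-Km/2}=6\cdot2^{-3m}.
  \end{equation}

  The game $v^{ab}$ depends only on $S\cap M$. By
  Proposition~\ref{prop:current}, $\psi_b(v^{ab})=\langle p,\omega\rangle$,
  where $\omega=\dd_bv^{ab}$ and the inner product are now taken on the edges
  of $2^M$. Define $\xi\colon2^M\to\mathbb R$ by integrating $\omega$ from
  $\emptyset$ along the tree of wide edges, and put $\xi=0$ off the tree.
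  Then $\lvert\xi\rvert\le2^m$. Hence $\omega-\dd\xi$ vanishes on wide edges
  and has absolute value at most $2^{m+2}$ on the others. Since $p$ is a unit
  flow, \eqref{eq:narrow} yields
  \begin{align*}
    \psi_b(v^{ab})&=\xi(M)+\langle p,\omega-\dd\xi\rangle\\
    &\le1-2^{k-2}+m\,2^{m-1}\cdot6\cdot2^{-3m}\cdot2^{m+2}\\
    &=1-2^{k-2}+12m\,2^{-m}.
  \end{align*}
  The last term is less than $1$, because $m\ge12$.
\end{proof}

\begin{remark}
  The same bound holds on convex geometries, whose members are the
  complements of the members of an antimatroid. Complementation preserves
  the graph and exchanges $\emptyset$ and $N$, so it preserves the current
  on corresponding edges. It therefore suffices to replace $v^{ab}$ by the
  game $S\mapsto1-v^{ab}(N\setminus S)$, which is worth $1$ when at least
  one of $a,b$ is present.
\end{remark}

\section{Conclusion}

Under precedence constraints, the unweighted Hodge value is an average of
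marginal contributions over feasible orders. It therefore shares the
monotonicity and core properties of the Faigle--Kern value. The two values
coincide for all games only in the case of weak orders, and they can award
almost the entire worth of a game to different players.

The difference is also computational. In three-tier orders, the current
concentrates on routes whose narrowest passage is nearly as wide as
possible. This allows the payoff in a two-player unanimity game to decide
a pathwidth problem, so the Hodge value is NP-hard to approximate. We have
not determined its exact complexity.

Finally, allowing alternative prerequisites can reverse the current, and
on antimatroids it can produce payoffs of $-2^{\Omega(\sqrt n)}$ in a
monotone game of total value $1$. We do not know whether the exponent
$\sqrt n$ can be raised to $n$.

\end{document}
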